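# A Short Convergence Proof for Consensus Minimax Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short, self-contained proof of the convergence theorem of Ye (2015) for COMMON, a primal-dual algorithm with consensus constraints. The hypotheses are the original ones: the problem is convex and finite dimensional, a saddle point exists, the starting point satisfies the consensus constraint and is not extrapolated, and the step sizes satisfy $\theta=\alpha\beta L_K^2<1$. The proof observes that each iterate minimizes a gap function plus an affine function, and evaluates this minimum. The constant in the bound on the iterates improves from $(1-\sqrt\theta)^{-1}$ to $\min\{(1-\theta)^{-1},4\}$. Both of Ye's $\mathcal O(1/t)$ estimates for averaged iterates follow in a few lines.

**Keywords** Consensus · Primal-dual algorithm · Alternating direction method of multipliers · Saddle point · Convergence

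**Mathematics Subject Classification** 90C25 · 49N45

## 1 Introduction

### 1.1 Problem Formulation

Many image reconstruction models minimize $\sum_{i=1}^m F_i(x)+J(Kx)$ over a closed convex set $X$, where the $F_i$ measure fidelity to the data and $J(Kx)$ is a regularizer such as total variation. Ye [13] distributes the computation by giving each $F_i$ its own copy $w_i$ of the image and requiring $w_i=x$. This leads to the Lagrangian

$$L(x,w;y,u)=H(x)+F(w)-J^*(y)+\langle Kx,y\rangle-\langle u,Bx-w\rangle,\tag{1.1}$$

where $H$ is the indicator function of $X$, $F(w)=\sum_iF_i(w_i)$ and $Bx=(x,\dots,x)$.

As in [13, Sect. 2], we treat (1.1) in general. Throughout, $H$, $F$ and $J^*$ are proper, convex, lower semi-continuous (l.s.c.) functions on finite dimensional Euclidean spaces, and they include any constraints on their variables. The operators $K$ and $B$ are linear, with norms $L_K$ and $L_B$. Adding the penalty $\frac\delta2\|Bx-w\|^2$ to $L$ does not change the saddle points. Indeed, in either case they satisfy $Bx=w$, where the penalty and its gradient vanish.

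### 1.2 Our Contribution

The main theorem of [13], Theorem 2.1 there, bounds the distance from every iterate to any saddle point and shows that the whole sequence converges. We prove it under the same hypotheses and with a smaller constant.

The proof uses one sum of squares $E_t$, chosen so that the four optimality conditions of an iteration become the optimality condition of a single convex minimization. The difference $E_t-E_{t+1}$ is affine, so it has to be evaluated only at the new iterate, where it can be read off. No square is expanded and no cross term is estimated. We use no convergence result from the literature. The ingredients of $E_t$ are known separately, as explained in Sect. 1.4. Our contribution is to combine them in a form that applies directly to the iterates of COMMON.

### 1.3 The Algorithm

Fix $\alpha,\beta,\gamma,\delta>0$ and a starting point with

$$w^0=Bx^0,\qquad \bar y^0=y^0.\tag{1.2}$$

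This includes the initialization $x^0=0$, $w^0=u^0=0$, $\bar y^0=y^0$ of [13]. For $t=0,1,2,\dots$, COMMON [13, (2.3)–(2.7)] computes

$$x^{t+1}=\arg\min_x\Big\{H(x)+\langle Kx,\bar y^t\rangle+\frac\delta2\Big\|Bx-w^t-\frac{u^t}{\delta}\Big\|^2+\frac1{2\alpha}\|x-x^t\|^2\Big\},\tag{1.3}$$

$$w^{t+1}=\arg\min_w\Big\{F(w)+\frac\delta2\Big\|Bx^{t+1}-w-\frac{u^t}{\delta}\Big\|^2+\frac1{2\gamma}\|w-w^t\|^2\Big\},\tag{1.4}$$

$$u^{t+1}=u^t-\delta(Bx^{t+1}-w^{t+1}),\tag{1.5}$$

$$y^{t+1}=\arg\min_y\Big\{J^*(y)-\langle Kx^{t+1},y\rangle+\frac1{2\beta}\|y-y^t\|^2\Big\},\tag{1.6}$$

$$\bar y^{t+1}=2y^{t+1}-y^t.\tag{1.7}$$

### 1.4 Related Work

COMMON combines the primal-dual method of Chambolle and Pock [2] with the alternating direction method of multipliers (ADMM) [1]. The proof in [13] follows the pattern of [2], and we know of no other proof written for this algorithm.

For the two parent methods, the shortest analyses we know treat them as proximal point iterations in a non-diagonal metric. For the primal-dual method this view is due to He and Yuan [6]. Chambolle and Pock [3] and Lu and Yang [8] use it to give short proofs of ergodic rates, the latter for both methods. Shefi and Teboulle [11] instead view the primal-dual method as a proximal ADMM. Section 3 discusses what these approaches give for COMMON.

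Our proof borrows three ideas.

1. The point $p^t$ defined below is the corrected primal variable of the AFBA/PDDY method [7,10]. When $w$ and $u$ are absent, (2.6) and (2.8) reduce to the known one-step inequality for that method with no smooth term; see Dai and Yan [4, (4.7) and (5.14)].
2. The square $\frac\delta2\|Bx-w^t\|^2$ comes from the classical Lyapunov function of ADMM [1].
3. Measuring distances from an auxiliary sequence, while taking subgradients at the iterates, is the hybrid proximal extragradient principle of Solodov and Svaiter [12]. Monteiro and Svaiter [9] and Gonçalves, Melo and Monteiro [5] applied it to ADMM. In particular, [5, Lemma 3.6(a)] uses the fact that a difference of two Bregman distances is affine. Estimates like (2.10) are also familiar in that theory.

The constant $(1-\theta)^{-1}$ is the one obtained in [2] for the primal-dual method alone.

## 2 Convergence Analysis

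Write $z=(x,w;y,u)$, and let $Z$ be the set of all $z$ for which $H(x)$, $F(w)$ and $J^*(y)$ are finite. Then $z^t\in Z$ for $t\geqslant1$. When at least one of $\tilde z,z$ lies in $Z$, set

$$Q(\tilde z,z)=L(\tilde x,\tilde w;y,u)-L(x,w;\tilde y,\tilde u)=-Q(z,\tilde z).\tag{2.1}$$

For $z\in Z$, the function $Q(\cdot,z)$ is convex and l.s.c., vanishes at $z$, and equals $+\infty$ outside $Z$. A point $\hat z$ is a saddle point of $L$ exactly when $Q(\hat z,z)\leqslant0$ for all $z\in Z$. The distances used in [13] are

$$|z|^2=\frac{\|x\|^2}{2\alpha}+\frac{\|w\|^2}{2\gamma}+\frac{\|y\|^2}{2\beta}+\frac{\|u\|^2}{2\delta},\qquad D^2(z,z^0)=|z-z^0|^2+\frac{\delta L_B^2}{2}\|x-x^0\|^2.\tag{2.2}$$

**Theorem 2.1** *Suppose that $L$ has a saddle point and that $\theta:=\alpha\beta L_K^2<1$. Let $z^t=(x^t,w^t;y^t,u^t)$ be generated by (1.2)–(1.7).*

1. *For every saddle point $\hat z$ and every $t\geqslant0$,*

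$$|z^t-\hat z|^2\leqslant(1-\theta)^{-1}D^2(\hat z,z^0).\tag{2.3}$$

2. *The whole sequence $z^t$ converges to a saddle point of $L$.*

Since $\theta\leqslant\sqrt\theta$, this contains [13, Theorem 2.1], whose constant is $(1-\sqrt\theta)^{-1}$.

*Proof* Put $p^t=x^t-\alpha K^{\mathrm T}(\bar y^t-y^t)$ and $c^t=(p^t,w^t;y^t,u^t)$, and define

$$E_t(z)=|z-c^t|^2+\frac\delta2\|Bx-w^t\|^2.\tag{2.4}$$

By (1.2), $E_0(z)\leqslant D^2(z,z^0)$. All the $E_t$ have the same quadratic part, so their differences are affine.

*One iteration.* By (1.5) and (1.7),

$$\begin{aligned}
\delta(Bx^{t+1}-w^t)-u^t&=\delta(w^{t+1}-w^t)-u^{t+1},\\
K^{\mathrm T}\bar y^t+\alpha^{-1}(x^{t+1}-x^t)&=K^{\mathrm T}y^{t+1}+\alpha^{-1}(p^{t+1}-p^t).
\end{aligned}$$

Hence the optimality conditions of (1.3), (1.4) and (1.6), followed by the update (1.5), read

$$\begin{aligned}
0&\in\big[\partial H(x^{t+1})+K^{\mathrm T}y^{t+1}-B^{\mathrm T}u^{t+1}\big]+\alpha^{-1}(p^{t+1}-p^t)+\delta B^{\mathrm T}(w^{t+1}-w^t),\\
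0&\in\big[\partial F(w^{t+1})+u^{t+1}\big]+\gamma^{-1}(w^{t+1}-w^t),\\
0&\in\big[\partial J^*(y^{t+1})-Kx^{t+1}\big]+\beta^{-1}(y^{t+1}-y^t),\\
0&=\big[Bx^{t+1}-w^{t+1}\big]+\delta^{-1}(u^{t+1}-u^t).
\end{aligned}\tag{2.5}$$

The brackets form the subdifferential of $Q(\cdot,z^{t+1})$ at $z^{t+1}$, and the remaining terms form the gradient of $E_t-E_{t+1}$. So $z^{t+1}$ minimizes the convex function $Q(\cdot,z^{t+1})+E_t-E_{t+1}$. The minimum value is $r_t:=E_t(z^{t+1})-E_{t+1}(z^{t+1})$, and therefore

$$Q(z^{t+1},z)+r_t\leqslant E_t(z)-E_{t+1}(z)\qquad\text{for all }z\in Z.\tag{2.6}$$

Let $b_t=\|y^{t+1}-y^t\|/\sqrt{2\beta}$. The two terms of $E_{t+1}(z^{t+1})$ are

$$|z^{t+1}-c^{t+1}|^2=\frac\alpha2\|K^{\mathrm T}(y^{t+1}-y^t)\|^2\leqslant\theta b_t^2,\qquad \frac\delta2\|Bx^{t+1}-w^{t+1}\|^2=\frac{\|u^{t+1}-u^t\|^2}{2\delta}.\tag{2.7}$$

Subtracting them from the $y$-term and the $u$-term of $E_t(z^{t+1})$ leaves

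$$r_t\geqslant\frac{\|x^{t+1}-p^t\|^2}{2\alpha}+\frac{\|w^{t+1}-w^t\|^2}{2\gamma}+(1-\theta)b_t^2+\frac\delta2\|Bx^{t+1}-w^t\|^2\geqslant0.\tag{2.8}$$

*Part 1.* A saddle point $\hat z$ satisfies $Q(z^{t+1},\hat z)\geqslant0$, so (2.6) gives

$$E_{t+1}(\hat z)+r_t\leqslant E_t(\hat z).\tag{2.9}$$

In particular, $E_t(\hat z)$ is non-increasing. Now apply the triangle inequality with (2.7), then the Cauchy–Schwarz inequality with the unit vector $(\sqrt{1-\theta},\sqrt\theta)$, and finally (2.8) and (2.9):

$$|z^{t+1}-\hat z|^2\leqslant\big(|c^{t+1}-\hat z|+\sqrt\theta\,b_t\big)^2\leqslant\frac{E_{t+1}(\hat z)}{1-\theta}+b_t^2\leqslant\frac{E_t(\hat z)}{1-\theta}.\tag{2.10}$$

Since $E_t(\hat z)\leqslant E_0(\hat z)\leqslant D^2(\hat z,z^0)$, this proves (2.3) for $t\geqslant1$. For $t=0$ it follows from (2.2).

*Part 2.* By (2.9), $r_t\to0$. So the four squares in (2.8) tend to zero, and by (1.5) so does $u^{t+1}-u^t$. Together with (2.7), this gives

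$$z^{t+1}-c^t\to0,\qquad z^{t+1}-c^{t+1}\to0,\qquad Bx^{t+1}-w^t\to0.$$

By Part 1, $z^{t+1}$ converges to some $z^*$ along a subsequence. Along it, $c^t$ and $c^{t+1}$ both tend to $z^*$, and we obtain $Bx^*=w^*$. Thus (2.4) shows that, along this subsequence,

$$E_t(z)-E_{t+1}(z)\to0\quad\text{for every }z,\qquad E_t(z^*)\to0.$$

The first limit, (2.6) and lower semi-continuity give $Q(z^*,z)\leqslant0$ for all $z\in Z$. So $z^*$ is a saddle point, and $E_t(z^*)$ is non-increasing by (2.9). The second limit therefore holds along the whole sequence, and (2.10) with $\hat z=z^*$ gives $z^t\to z^*$. $\square$

*Remark* The factor $(1-\theta)^{-1}$ in (2.3) can also be replaced by $4$. Indeed,

$$z^{t+1}-\hat z=(p^t-\hat x,0;0,0)+(x^{t+1}-p^t,\,w^{t+1}-\hat w;\,y^{t+1}-\hat y,\,u^{t+1}-\hat u).$$

By (2.4) and (2.8), the two summands have $|\cdot|^2$ at most $E_t(\hat z)$ and $r_t+E_{t+1}(\hat z)$, respectively. By (2.9), both numbers are at most $D^2(\hat z,z^0)$.

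We turn to the rates for the averages $\tilde z_1^t=\frac1t\sum_{j=1}^tz^j$, $t\geqslant1$. The derivation of (2.6) and (2.8) did not use a saddle point. Summing (2.6) and using the convexity of $Q(\cdot,z)$, we get

$$tQ(\tilde z_1^t,z)\leqslant E_0(z)-E_t(z)\qquad\text{for all }z\in Z.\tag{2.11}$$

**Theorem 2.2** *Let $z^t$ be generated by (1.2)–(1.7) with $\theta<1$. Let $Z'=X\times W\times Y\times U$ contain $z^0$, and let its factors have diameters at most $D_X,D_W,D_Y,D_U$. Then for $t\geqslant1$,*

$$\sup_{z\in Z\cap Z'}Q(\tilde z_1^t,z)\leqslant\frac1{2t}\Big((\alpha^{-1}+\delta L_B^2)D_X^2+\gamma^{-1}D_W^2+\beta^{-1}D_Y^2+\delta^{-1}D_U^2\Big).\tag{2.12}$$

*Proof* The right side of (2.11) is at most $D^2(z,z^0)$. Bound each norm in $D^2(z,z^0)$ by the corresponding diameter. $\square$

This gives [13, Theorem 2.2], where $Z'$ is the domain of the variables and is assumed bounded. For unbounded domains, [13] uses the perturbed gap

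$$\tilde g(\tilde z,v)=\sup_{z\in Z}\{Q(\tilde z,z)-\langle v,\tilde z-z\rangle\}.$$

**Theorem 2.3** *Under the hypotheses of Theorem 2.1, let $\hat z$ be a saddle point, and put $\kappa=\alpha^{-1}+\delta L_B^2$ and $\lambda=\max\{\kappa,\beta^{-1},\gamma^{-1},\delta^{-1}\}$. For each $t\geqslant1$ there is a vector $v^t$ such that*

$$\tilde g(\tilde z_1^t,v^t)\leqslant\frac{D^2(\tilde z_1^t,z^0)}{t},\qquad\|v^t\|\leqslant\frac{2\sqrt{2\lambda}}{t}D(\hat z,z^0).\tag{2.13}$$

*Proof* Let $tv^t$ be the constant gradient of the affine function $E_t-E_0$. Then (2.11) reads

$$tQ(\tilde z_1^t,z)-t\langle v^t,\tilde z_1^t-z\rangle\leqslant E_0(\tilde z_1^t)-E_t(\tilde z_1^t),$$

and the right side is at most $D^2(\tilde z_1^t,z^0)$.

Each $E_j$ is a non-negative quadratic with Hessian at most $\lambda I$. Evaluating it at $\hat z-\lambda^{-1}\nabla E_j(\hat z)$ gives

$$\|\nabla E_j(\hat z)\|^2\leqslant2\lambda E_j(\hat z)\leqslant2\lambda D^2(\hat z,z^0).$$

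The second bound follows because $tv^t=\nabla E_t(\hat z)-\nabla E_0(\hat z)$. $\square$

In [13, Theorem 2.3] the gap bound is the same, and our factor $2\sqrt\lambda$ is replaced by

$$\sqrt\kappa+\big(\sqrt\alpha\,\kappa+2\sqrt\delta L_B+2\sqrt\beta L_K\big)\sqrt C+\big(\beta^{-1/2}+\gamma^{-1/2}+\delta^{-1/2}\big)(1+\sqrt C),$$

with a constant $C\leqslant(1-\sqrt\theta)^{-1}$. Since $\sqrt\alpha\,\kappa\geqslant\sqrt\kappa$, this expression is at least $2\sqrt\lambda$ already for $C=1$. So (2.13) contains that theorem.

## 3 Comparison with Other Proofs

*The original proof.* The argument in [13, (2.13)–(2.30)] expands the gap at a general point and applies a three-point identity five times. It then rearranges the inner products that couple three consecutive iterates and removes them by four applications of Young's inequality. Convergence of the whole sequence requires a second summation. Here the expansions and the Young estimates are replaced by the evaluation (2.7) and the line (2.10), and monotonicity replaces the second summation.

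*The proximal point approach.* The method of [6,8] can be adapted to COMMON. The staggered points $s^t=(x^{t+1},w^t;y^t,u^t)$ form a proximal point sequence for the saddle point problem in the metric

$$M=\begin{pmatrix}\alpha^{-1}I+\delta B^{\mathrm T}B&0&K^{\mathrm T}&-B^{\mathrm T}\\0&\gamma^{-1}I&0&0\\K&0&\beta^{-1}I&0\\-B&0&0&\delta^{-1}I\end{pmatrix}.$$

One verifies four inclusions like (2.5), checks by a Schur complement that $M$ is positive definite, and proves convergence of the proximal point method. This gives Part 2 alone, with work comparable to our proof of both parts.

The resulting bound $\|s^t-\hat z\|_M\leqslant\|s^0-\hat z\|_M$ is not yet Part 1. It mixes two iterations, starts from $x^1$ rather than $x^0$, and uses a different norm. A direct comparison of $|\cdot|^2$ with $\frac12\|\cdot\|_M^2$ loses a factor of at least $1+\alpha\delta L_B^2$, as the vectors $(x,0;0,\delta Bx)$ show. For consensus among $m$ units this factor is $1+\alpha\delta m$, whereas Ye's constant depends on neither $\delta$ nor $m$. Further estimates at the first and last steps are needed to recover the full theorem. The function $E_t$ avoids them, and it needs neither the shift of indices nor the matrix $M$.

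*Reduction to proximal ADMM.* Following [11], one can introduce a further splitting variable for $Kx$, convert (1.6) by Moreau's identity, and use the proximal matrix $\alpha^{-1}I-\beta K^{\mathrm T}K$. The convergence theorem for proximal ADMM then remains to be proved or cited.

## 4 Concluding Remarks

Under the hypotheses of [13], the bound on the iterates of COMMON, their convergence and both ergodic rates follow from one fact: $z^{t+1}$ minimizes $Q(\cdot,z^{t+1})+E_t-E_{t+1}$, and the minimum value dominates the squares in (2.8). The norm of $K$ is used only in (2.7). We have not considered convergence for $\theta\geqslant1$ or in infinite dimensional spaces.
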